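# Improved Inapproximability Bounds for the Single-Sink Buy-at-Bulk Network Design Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *single-sink buy-at-bulk* (SSBB) problem, we must lay cables of $K$ given types on an undirected graph, as cheaply as possible, so that every demand can reach a root along one path. In the *divisible* version (DSSBB), a demand may use several paths. Jothi and Raghavachari obtained ratios of 145.6 for SSBB and $\alpha_K<65.49$ for DSSBB. These have since been lowered, but the best published inapproximability bound that we know of is 1.278. We prove that, for every fixed $K\ge2$, both problems are NP-hard to approximate within any factor below
$$\beta_K=1+\frac{K-1}{K-1+\varphi}\cdot 2\ln\varphi ,$$
even with unit demands, where $\varphi$ is the golden ratio. The bound tends to $1+2\ln\varphi>1.962$ as $K$ grows, and its first values satisfy $\beta_2>1.367$, $\beta_3>1.532$, $\beta_4>1.625$, $\beta_5>1.685$, $\beta_6>1.727$. For the concave, or *deep-discount*, version with a sufficiently large constant number of types, we prove NP-hardness of approximation within 1.463.

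## 1 Introduction

Let $G=(V,E)$ be an undirected graph with non-negative edge lengths, a root $r$, and a set $D\subseteq V$ of *demands*, each holding some flow destined for $r$. There are $K$ cable types, each with a capacity and a price per unit length, and an edge may receive any number of cables of each type. Larger cables are cheaper per unit of capacity. The *single-sink buy-at-bulk* (SSBB) problem is to find the cheapest installation that carries all the flow at once, with each demand using a single path. Dropping the single-path requirement gives the *divisible* problem (DSSBB). In the related *deep-discount* problem [3], cables have no capacities, and each type has a fixed price and a price per unit of flow. The cost of an edge is then a concave function of its load.

Salman, Cheriyan, Ravi and Subramanian [15] began the study of approximation algorithms for these problems. Guha, Meyerson and Munagala [9] gave the first constant ratio, and Talwar [16] obtained 216. Gupta, Kumar and Roughgarden [10] gave a simpler randomized algorithm for DSSBB. Building on it, Jothi and Raghavachari [12] obtained 145.6 for SSBB. For DSSBB they obtained a ratio $\alpha_K<65.49$ that depends on the number of types, with $\alpha_2<12.7$ and $\alpha_3<18.2$. Grandoni and Italiano [5] then reached 24.92 for DSSBB, and Grandoni and Rothvoß [6] reached 20.41 for DSSBB and 40.82 for SSBB.

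Much less is known about how far these ratios can fall. All three problems contain the Steiner tree problem, and so are APX-hard. Under a standard complexity assumption, Grandoni and Rothvoß [7] proved a bound of 1.278 for single-sink rent-or-buy, which is a special case of all three with $K=2$. We know of no larger published bound for any $K$. Recently, Nematollahi and Vaz [14] proved a bound of $3/2$ for a stricter model, in which a demand may not be shared between cables lying on the same edge.

In this paper, we show that the cable types can be made to contribute to the hardness one after another. We obtain the bound $\beta_K$ for SSBB and DSSBB with $K$ types and unit demands. Thus no polynomial-time algorithm achieves a ratio of 1.962 for all fixed $K$, unless P = NP. The same network gives 1.463 for the deep-discount problem with sufficiently many types. We do not claim that either constant is optimal.

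Our reduction draws on several earlier ideas. The trade-off between opening more sets and paying for uncovered elements is due to Guha and Khuller [8]. Krishnaswamy and Sviridenko [13] nested coverage instances to obtain a bound of 1.61 for multi-level facility location. Recording all the choices in a tree, with each terminal attached to many leaves, is in the spirit of the group Steiner instances of Halperin and Krauthgamer [11].

The difficulty here is that every cable is available on every edge, in either direction. Flow can move away from the root to fill a half-empty cable elsewhere. On its way it can share cables with other flow, so that one detour saves money at several levels. Our main step is an inequality at a single node (Lemma 7) that accounts for all such detours. It works with loads modulo a cable capacity, as the redistribution procedures of [10, 12] do, but it bounds the cost of redistribution from below.

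## 2 Preliminaries

As in [12], $u_j$ and $\sigma_j$ denote the capacity and the price per unit length of type $j$, and $\delta_j=\sigma_j/u_j$. In the deep-discount problem, each used edge receives one type $j$ and pays $F_j+\delta_jy$ per unit length for a load $y$. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. Let $\varphi=(1+\sqrt5)/2$, and let $\theta=0.46305\ldots$ be the solution of
$$\ln(2/\theta)=1+\theta. \tag{1}$$

Our lower bounds on cost are proved for divisible flow, so they hold for indivisible flow too. Canceling opposite flows and flow cycles increases no load. We therefore assume that each edge is used in one direction only, and we fix a decomposition of the flow into simple paths from the demands to $r$. The *cost* of a set of edges is the amount that the solution pays on them.

We reduce from the following form of Feige's theorem on maximum coverage [2], stated by Ezra, Feldman and Schlesinger.

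**Lemma 1 ([1, Proposition 3.2]).** *Fix $0<\epsilon<1/3$. Given an integer $k$, a set $X$ of $n$ elements, and a family $\mathcal S$ of subsets of $X$, each of size $s=n/k$, it is NP-hard to distinguish between the following cases.*

- *YES: some $k$ sets of $\mathcal S$ partition $X$.*
- *NO: for every $m$, any $m$ sets of $\mathcal S$ cover at most $(1-\exp(-m/k)+\epsilon)n$ elements.*

In [1] the second condition is stated for $m\le Mk$, where $M>1$ is any constant. For $M=\ln(1/\epsilon)$, it holds trivially for larger $m$.

We may assume that every element lies in some set, since otherwise the answer is NO. Replacing every element by the same number of copies preserves both cases. For fixed $K$ and $\epsilon$, we may thus also assume that
$$s\ge K^2\,3^{K+1}/\epsilon. \tag{2}$$

## 3 The Lower Bounds

In Section 3.1 we build the network and reduce its analysis to three properties of a function of one variable. We verify these properties for SSBB and DSSBB in Section 3.2, and for the deep-discount problem in Section 3.3.

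### 3.1 The Network

Fix $K\ge2$ and a constant $R\in(2,3]$, to be chosen later. Put $a=1/(R-1)$, so that $aR=1+a$. The vertices lie on levels $1,\dots,K+1$, with $r$ alone on level $K+1$. An edge of *level $j$* leads *up* from level $j$ to level $j+1$. The instance is built as follows.

**C1.** Level 1 has a unit demand for each tuple $(e_2,\dots,e_K)\in X^{K-1}$. Let $N=n^{K-1}$ be the number of demands.

**C2.** For $2\le j\le K$, level $j$ has a node
$$v=(S_j;\ e_{j+1},S_{j+1};\ \dots;\ e_K,S_K)$$
for each choice of sets $S_j,\dots,S_K\in\mathcal S$ and elements $e_i\in S_i$, $i>j$. Write $S(v)=S_j$. Join $v$ to its *parent*, obtained by deleting $S_j$ and $e_{j+1}$. For $j=K$, the parent is $r$. These edges form a tree $T$.

**C3.** Join the demand $(e_2,\dots,e_K)$ to every node $(S_2;e_3,S_3;\dots;e_K,S_K)$ that has the same $e_3,\dots,e_K$ and satisfies $e_2\in S_2$.

**C4.** Give the edges of level $j$ length $\ell_j$, where $\ell_1=aR$ and $\ell_j=R^{j-1}$ for $j\ge2$.

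**C5.** Let $u_1=1$, and let $u_j=sn^{j-2}$ for $j\ge2$. Let $\delta_j=R^{-(j-1)}$ and $\sigma_j=\delta_ju_j$. For the deep-discount problem, use the same $\delta_j$, with $F_1=0$ and $F_j=\theta\sigma_j$ for $j\ge2$.

The instance has polynomial size for fixed $K$. By (2), $u_j$ and $\sigma_j$ increase with $j$, while $\delta_j$ decreases. For $j\ge2$ we have
$$\sigma_j\ell_j=u_j\qquad\text{and}\qquad \ell_1+\dots+\ell_{j-1}=a\ell_j, \tag{3}$$
where the second identity follows by induction from $1+a=aR$. Some of the constants will be irrational, and we round them at the end.

**Lemma 2.** *In the YES case, the demands can be routed on a tree at cost $(\ell_1+K-1)N$ in the SSBB problem, and at cost $(\ell_1+(K-1)(1+\theta))N$ in the deep-discount problem.*

*Proof.* Fix a partition of $X$ by sets of $\mathcal S$. For a demand $(e_2,\dots,e_K)$, let $S_i$ be the part containing $e_i$. Send the demand to $(S_2;e_3,S_3;\dots;e_K,S_K)$ and then up $T$. Every used edge of level $j$ carries exactly $u_j$ units, and we give it one cable of type $j$. There are $N/u_j$ such edges. Level 1 costs $\ell_1N$. By (3), each other level costs $N$ in the SSBB problem and $(1+\theta)N$ in the deep-discount problem. ∎

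For the NO case, we say that a function $\psi:[0,\infty)\to[0,\infty)$ *certifies* a number $\Lambda\in[1,3]$ if it has the following properties.

**P1.** Let $2\le j\le K$. If a set of edges of common length $\ell$ has total load at least $yu_j$ and has no cable of type greater than $j$, then it costs at least $\ell\sigma_j\psi(y)$.

**P2.** Suppose that numbers $x_v\in[0,1]$ sum to $k$ and that, for every $m$, any $m$ of them sum to at most $(1-\exp(-m/k)+\epsilon)k$. Then $\sum_v\psi(x_v)\ge(\Lambda-3\epsilon)k$.

**P3.** There is a constant $\lambda$ such that, whenever $x\in[0,1]$, $p,q,p',q'\ge0$ and $z=x+q+q'-p-p'$,
$$\psi(|z|)+a\psi(p)+a\psi(q)+\lambda(p-q)+(R-1)p'+q'\ \ge\ z+\psi(x)-x+Rz^-. \tag{4}$$

For the rest of this subsection, assume that we are in the NO case and that $\psi$ certifies $\Lambda$. Fix any solution.

The *address* of a vertex on level $j\le K$ is its tuple $(e_{j+1},\dots,e_K)$. Each such tuple defines a *$j$-block*. The vertices of this block are those on levels at most $j$ whose addresses end with the tuple. Its edges are all the edges leading up from these vertices. A $j$-block contains $n_j=n^{j-1}$ demands, and distinct $j$-blocks are edge-disjoint. The unique $K$-block contains every edge of $G$.

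The level-$j$ edges of a $j$-block $B$ are its *exits*. They are the only edges joining $B$ to the rest of the graph. Let $t(B)$ be the total load on the exits that are used downward, that is, into $B$.

For $j\ge2$, we call the level-$j$ nodes of $B$ its *heads*. The block consists of its heads, one exit for each head, and one $(j-1)$-block $B_e$ for each $e\in X$. Every exit of $B_e$ leads to a head $v$ with $e\in S(v)$.

A $j$-block is *clean* if none of its edges has a cable of type greater than $j$, and *dirty* otherwise. Our induction applies to clean blocks. Dirty blocks are given a credit, which we later show to be negligible in total. Put
$$A_j=\ell_1+(j-1)(\Lambda-3\epsilon),$$
so that $0<A_j\le3K$. The *credit* of a dirty $i$-block is $A_in_i$. Let $\hat c(B)$ be the cost of $B$ plus the credits of all dirty blocks, of all lower levels, contained in $B$.

**Lemma 3.** *Every clean $j$-block $B$ satisfies $\hat c(B)\ge A_jn_j+R\,t(B)$.*

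*Proof.* We use induction on $j$. A clean 1-block is a single demand whose edges use only type 1. These edges carry $t(B)$ units down and $1+t(B)$ units up, so they cost at least $\ell_1(1+2t(B))$. This suffices, because $2\ell_1=2R/(R-1)\ge R$.

Now let $j\ge2$. For a head $v$ and $e\in S(v)$, let the *branch* $T(v,e)$ consist of the edges of $B_e$ whose upper endpoint is $v$ or a descendant of $v$ in $T$. The branches partition the edges of $B_e$. Since $T$ is a tree, branches of different heads can meet only at demands.

*The flow at a head.* A flow path that starts in $B_e$ arrives at a head of $B$ when it first leaves $B_e$. Let $x(v,e)$ be the amount of flow that arrives at $v$ in this way. Then $\sum_vx(v,e)=n_{j-1}$. Define
$$x_v=\frac1{u_j}\sum_{e\in S(v)}x(v,e).$$
Since $u_j=sn_{j-1}$, we have $x_v\in[0,1]$ and $\sum_vx_v=n/s=k$. For every set $W$ of heads,
$$\sum_{v\in W}x_v\le\frac1s\Big|\bigcup_{v\in W}S(v)\Big|.$$
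As we are in the NO case, the numbers $x_v$ satisfy the hypothesis of P2.

Every other use of an exit of $B_e$ belongs to a *visit*: a subpath that goes from a head $v$ into $B_e$ and stays there until it reaches a head $v'$. Flow paths are simple, so $v'\ne v$. A visit therefore begins with a path in $T(v,e)$ from $v$ to a demand, and ends with a path in $T(v',e)$ from a demand to $v'$.

Let $p_vu_j$ and $q_vu_j$ be the total flow of the visits to dirty blocks $B_e$ that begin at $v$ and that end at $v$, respectively. Define $p'_v$ and $q'_v$ in the same way for the clean blocks $B_e$. Then
$$\sum_vp_v=\sum_vq_v,\qquad \sum_vp'_v=\sum_vq'_v=\frac1{u_j}\sum_{B_e\text{ clean}}t(B_e). \tag{5}$$
Let $z_vu_j$ be the load on the exit of $v$, taken with a negative sign if the exit is used downward. Flow conservation at $v$ gives $z_v=x_v+q_v+q'_v-p_v-p'_v$. We also have
$$\sum_vz_v=\sum_vx_v,\qquad u_j\sum_vz_v^-=t(B). \tag{6}$$

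*The cost.* We split $\hat c(B)$ into three parts.

(i) By P1 and (3), the exit of $v$ costs at least $u_j\psi(|z_v|)$.

(ii) By induction, a clean block $B_e$ contributes at least $A_{j-1}n_{j-1}+R\,t(B_e)$.

(iii) A dirty block $B_e$ contributes at least its credit $A_{j-1}n_{j-1}$ plus its cost. To bound these costs, fix a head $v$ and a level $i<j$. Consider the level-$i$ edges in all branches $T(v,e)$ with $B_e$ dirty. Those used downward carry at least $p_vu_j$ in total, and those used upward carry at least $q_vu_j$. These two sets of edges are disjoint. Since $B$ is clean, P1 applies to each, so together they cost at least $\ell_i\sigma_j(\psi(p_v)+\psi(q_v))$. By (3), the sum over $i<j$ is $au_j(\psi(p_v)+\psi(q_v))$. No edge is counted for two heads.

Adding the three parts and using (5), we obtain
$$\frac{\hat c(B)-A_{j-1}n_j}{u_j}\ge\sum_v\Big(\psi(|z_v|)+a\psi(p_v)+a\psi(q_v)+Rp'_v\Big).$$
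By (5) again, the right side equals the sum over all heads of the left side of (4). Hence P3, (6) and P2 give
$$\frac{\hat c(B)-A_{j-1}n_j}{u_j}\ \ge\ \sum_v\psi(x_v)+\frac{R\,t(B)}{u_j}\ \ge\ (\Lambda-3\epsilon)k+\frac{R\,t(B)}{u_j}.$$
The lemma follows because $ku_j=n_j$. ∎

**Lemma 4.** *In the NO case, if $\psi$ certifies $\Lambda$, then every solution costs at least*
$$\frac{\ell_1+(K-1)(\Lambda-3\epsilon)}{1+\epsilon}\,N.$$

*Proof.* Let $C$ be the cost of the solution. A dirty $i$-block has a cable of some type $j>i$, on an edge of length at least 1. Since $\theta>1/3$, in either cost model this block costs at least
$$\sigma_j/3=sn_{j-1}R^{-(j-1)}/3\ \ge\ sn_i3^{-K}.$$
Its credit is at most $3Kn_i$, which by (2) is at most $\epsilon/K$ times its cost. The $i$-blocks are edge-disjoint for each $i$, so all credits together amount to at most $\epsilon C$. The $K$-block is clean, and Lemma 3 gives $(1+\epsilon)C\ge A_KN$. ∎

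### 3.2 The SSBB and DSSBB Problems

We take $R=\varphi^2$. Then $a=1/\varphi$ and $\ell_1=\varphi$, and
$$a=1-\frac1R,\qquad R-1=aR=1+a. \tag{7}$$
For $y\ge0$, let
$$\psi(y)=\min_{m\in\mathbb Z,\ m\ge0}\big(m+R(y-m)^+\big).$$
This is the price of carrying $y$ units when whole cables of capacity 1 cost 1 each, and any remainder costs $R$ per unit. The function $\psi$ is non-decreasing and has slope at most $R$. It satisfies $\psi(y)\ge\min\{1,Ry\}$, with equality on $[0,1]$.

**Lemma 5.** *The function $\psi$ satisfies P1, and it satisfies P2 with $\Lambda=1+\ln R$.*

*Proof.* For P1, suppose that the edges have $m$ cables of type $j$ in total. The lower types must supply capacity at least $(y-m)^+u_j$, at a price of at least $\delta_{j-1}=R\delta_j$ per unit of capacity and length. The cost is therefore at least $\ell\sigma_j(m+R(y-m)^+)$.

For P2, suppose that exactly $\tau k$ of the numbers $x_v$ are at least $1/R$. The others sum to at least $(\exp(-\tau)-\epsilon)k$. Hence
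$$\sum_v\psi(x_v)\ge\big(\tau+R\exp(-\tau)-R\epsilon\big)k\ge(1+\ln R-3\epsilon)k,$$
since $\tau+R\exp(-\tau)$ is smallest at $\tau=\ln R$. ∎

To prove P3, we study the amount $\psi(y)-y$ that is wasted when $y$ does not fill a whole number of cables. For all real $y$, define
$$\gamma(y)=\max\{(R-1)y,\,-y\},\qquad \omega(y)=\min_{m\in\mathbb Z}\gamma(y-m).$$
Up to scaling, $\omega$ is the periodic function behind Gomory's mixed-integer cut, whose subadditivity is classical [4].

**Lemma 6.** *The function $\omega$ is subadditive on $\mathbb R$, and $\omega(y)\le\min\{a,\gamma(y)\}$ for all $y$. For $y\ge0$,*
$$\psi(y)=y+\omega(y)\qquad\text{and}\qquad\max\{\omega(y),\omega(-y)\}\le a\psi(y).$$

*Proof.* The function $\gamma$ is a maximum of two linear functions, so it is subadditive. Adding the minimizing integers for two arguments shows that $\omega$ is subadditive too.

Taking $m=0$ gives $\omega\le\gamma$. The function $\omega$ has period 1, and on $[0,1]$ it equals $\min\{(R-1)y,1-y\}$. This is at most $1-1/R=a$.

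Now let $y\ge0$. We have $m+R(y-m)^+-y=\gamma(y-m)$, and a negative $m$ is never better than $m=0$. This gives $\psi(y)=y+\omega(y)$. Finally, by $R-1\ge1$ and (7),
$$\omega(\pm y)\le\min\{a,(R-1)y\}=a\min\{1,Ry\}\le a\psi(y).\qquad∎$$

The last inequality explains our choice of $R$. In units of $u_j$, a type-$j$ cable from a head down to a demand costs $1/(R-1)$, and the waste that it can remove at that head is at most $1-1/R$. These quantities are equal at $R=\varphi^2$.

**Lemma 7.** *The function $\psi$ satisfies P3 with $\lambda=0$.*

*Proof.* First let $z\ge0$. Since $x=z+p-q+p'-q'$, Lemma 6 gives
$$\begin{aligned}\omega(x)&\le\omega(z)+\omega(p)+\omega(-q)+\gamma(p')+\gamma(-q')\\&\le\psi(z)-z+a\psi(p)+a\psi(q)+(R-1)p'+q'.\end{aligned}$$
This is (4).

Now let $z=-y<0$. Then $p+p'\ge x+y$. Since $\psi$ is non-decreasing with slope at most $R$, and $aR=R-1$, we have
$$a\psi(p)+(R-1)p'\ge a\psi(p+p')\ge a\psi(x+y).$$
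By (7), the right side of (4) is $(1+a)y+\omega(x)$. It thus suffices to show that $\psi(y)+a\psi(x+y)\ge(1+a)y+\omega(x)$, or equivalently that
$$\omega(y)+a\,\omega(x+y)+ax\ \ge\ \omega(x). \tag{8}$$
Choose integers $m$ and $m'$ such that $b=y-m$ and $b'=x+y-m'$ satisfy $\omega(y)=\gamma(b)$ and $\omega(x+y)=\gamma(b')$. There are two cases.

(i) If $m'\le m$, then $b'-b\ge x$. Since $a(R-1)=1$,
$$\gamma(b)+a\gamma(b')\ge-b+b'\ge x.$$
The left side of (8) is at least $(1+a)x=\gamma(x)\ge\omega(x)$.

(ii) If $m'\ge m+1$, then $b-b'\ge1-x$. Since $\gamma(b)\ge|b|\ge ab$,
$$\gamma(b)+a\gamma(b')\ge ab-ab'\ge a(1-x).$$
The left side of (8) is at least $a\ge\omega(x)$. ∎

**Theorem 1.** *Fix $K\ge2$ and a number $\beta$ with*
$$1\le\beta<\beta_K=1+\frac{K-1}{K-1+\varphi}\cdot2\ln\varphi.$$
*Given an instance with $K$ cable types and unit demands, and a number $C$, it is NP-hard to distinguish between the following cases: (i) some solution that routes the demands on a tree costs at most $C$; (ii) every solution, even with divisible flow, costs more than $\beta C$. In particular, SSBB and DSSBB are both NP-hard to approximate within $\beta$.*

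*Proof.* Apply C1–C5 to the instances of Lemma 1. By Lemmas 5 and 7, $\psi$ certifies $1+\ln R=1+2\ln\varphi$. The ratio of the NO bound in Lemma 4 to the YES cost in Lemma 2 is
$$\frac{\varphi+(K-1)(1+2\ln\varphi-3\epsilon)}{(1+\epsilon)(\varphi+K-1)},$$
which tends to $\beta_K$ as $\epsilon\to0$.

To obtain rational data, round each of the constants $\ell_j$ and $\delta_j$ up to a rational number within a factor $1+\epsilon$. Keep the capacities, and keep $\sigma_j=\delta_ju_j$. The feasible solutions are unchanged, and each cost is multiplied by a factor between 1 and $(1+\epsilon)^2$. Let $C=N\sum_j\delta_j\ell_j$, computed with the rounded values. This is the new cost of the solution in Lemma 2. For sufficiently small $\epsilon$, the NO bound exceeds $\beta C$. ∎

**Corollary 1.** *Unless P = NP, a polynomial-time algorithm for SSBB or DSSBB with $K=2,3,4,5,6$ cable types has ratio greater than $1.367,\ 1.532,\ 1.625,\ 1.685,\ 1.727$, respectively. No ratio below $1+2\ln\varphi=1.9624\ldots$ is achievable for all fixed $K$. The same bounds hold for the expected ratio of a randomized polynomial-time algorithm, unless NP = RP.*

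*Proof.* The deterministic claims follow by evaluating $\beta_K$ and its limit. Suppose that a randomized algorithm has expected ratio $\alpha<\beta_K$, and choose $\beta\in(\alpha,\beta_K)$. In case (i) of Theorem 1, Markov's inequality shows that it returns a solution of cost at most $\beta C$ with probability at least $1-\alpha/\beta$. In case (ii) it never does. ∎

### 3.3 The Deep-Discount Problem

We now take $R=3$, so that $a=1/2$ and $\ell_1=3/2$. For $y\ge0$, redefine
$$\omega(y)=\min\{2y,\theta\},\qquad\psi(y)=y+\omega(y).$$
Here $\omega$ is non-decreasing and subadditive.

**Lemma 8.** *For the deep-discount problem, $\psi$ certifies $(1+\theta)^2$.*

*Proof.* For P1, if some edge of the set has type $j$, then the cost is at least $\ell(F_j+\delta_jyu_j)=\ell\sigma_j(\theta+y)$. Otherwise it is at least $\ell\delta_{j-1}yu_j=3\ell\sigma_jy$.

For P2, suppose that exactly $\tau k$ of the numbers $x_v$ are at least $\theta/2$. The others sum to at least $(\exp(-\tau)-\epsilon)k$, so
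$$\sum_v\psi(x_v)\ge\big(1+\theta\tau+2\exp(-\tau)-2\epsilon\big)k.$$
The right side is smallest at $\tau=\ln(2/\theta)$. By (1), its value there is $((1+\theta)^2-2\epsilon)k$.

For P3, take $\lambda=1/2$ and put $g(y)=y+\omega(y)/2$. The function $g$ has slope between 1 and 2, and $g\ge\omega$. We have $a\psi(p)+\lambda p=g(p)$ and $a\psi(q)-\lambda q\ge0$. The left side of (4) is therefore at least
$$\psi(|z|)+g(p)+2p'\ \ge\ \psi(|z|)+g(p+p').$$
If $z\ge0$, then $x\le z+p+p'$, and so
$$\psi(z)+g(p+p')\ge z+\omega(z)+\omega(p+p')\ge z+\omega(x).$$
If $z=-y<0$, then $p+p'\ge x+y$, and so
$$\psi(y)+g(p+p')\ge y+g(x+y)\ge2y+g(x)\ge z+\omega(x)+3z^-.$$
Thus (4) holds in both cases. ∎

**Theorem 2.** *For every $\beta$ with $1\le\beta<1+\theta=1.46305\ldots$, there is a constant $K$ such that the deep-discount problem with $K$ types and unit demands is NP-hard to approximate within $\beta$.*

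*Proof.* By Lemmas 2, 4 and 8, the ratio of the NO bound to the YES cost is
$$\frac{3/2+(K-1)\big((1+\theta)^2-3\epsilon\big)}{(1+\epsilon)\big(3/2+(K-1)(1+\theta)\big)}.$$
Rounding $\ell_j$, $\delta_j$ and $\theta$ up to rational numbers, as in Theorem 1, loses a further factor of at most $(1+\epsilon)^3$. The resulting ratio exceeds $\beta$ when $K$ is large enough and $\epsilon$ is small enough. ∎
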